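# One Bit per Dimension Is Enough: When Spike Codes Meet Spectral Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking graph contrastive learning stores one bit where ordinary graph contrastive learning stores a real number, and in experiments it loses little under linear evaluation. We prove that this format is optimal up to an absolute constant on every graph. For every weighted graph and every $k$, there is a label-free code of **exactly $k$ bits per node** from which a linear probe recovers each signal $f$ with squared error $O(\mathcal E(f)/\lambda_{k+1})$. Here $\mathcal E$ is the Dirichlet energy and $\lambda_{k+1}$ is the $(k+1)$-th Laplacian eigenvalue. No representation with $k$ real coordinates has a worst-case guarantee better than $\mathcal E(f)/\lambda_{k+1}$. We need no eigengap, cluster structure or degree bound. The code can also be sparse: for each fixed $\gamma>0$, $O(k^\gamma)$ spikes per node suffice. Conversely, codes with at most $s$ spikes per node lose a factor $\Omega(\log k/\log 2s)$ on some graphs. A constant loss is therefore attainable precisely when $k^{\Omega(1)}$ spikes are allowed.

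## 1 Introduction

Graph contrastive learning (GCL) computes node representations without labels. It is judged by linear evaluation, in which the representation is frozen and a linear model is fitted for each downstream task. One representation must therefore serve many signals that were unknown when it was built.

Li et al. (2024) introduced SpikeGCL, whose representations are concatenated spike trains. They report accuracy close to that of full-precision methods with about a thirty-second of the storage. Their theorem addresses a different regime. It compares the firing rates of a $d$-bit output with a network of width $d/T$, and the error vanishes only as $T$ grows. It thus spends $T$ bits per real coordinate, whereas the compression claim concerns one.

For real coordinates the limits of linear evaluation are classical. The first $k$ Laplacian eigenfunctions recover every signal $f$ with squared error at most $\mathcal E(f)/\lambda_{k+1}$, and no $k$ features do better uniformly in $f$. Rounding them is not straightforward. The $i$-th eigenfunction must be reproduced with relative squared error of order $\lambda_i/\lambda_{k+1}$, which may be arbitrarily small, and its entries may span arbitrarily many scales. This leads to the following question.

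> *On an arbitrary graph, can $k$ sparse bits per node offer the linear-evaluation guarantee of $k$ real numbers?*

**Present work.** We show that they can, up to an absolute constant. Our contributions are as follows.

- We prove that every graph has a $k$-bit code within a constant factor of the best $k$-dimensional real representation (Theorem 1). The constant depends neither on the graph nor on $k$, and no extra coordinate is used.
- We show that the number of spikes can be reduced to $O(k^\gamma)$ per node, and that a polynomial number is necessary for a constant loss (Theorems 1 and 2). In particular, no partition into $k$ clusters has this guarantee.
- We deduce a Courant–Fischer principle in which all constraints are node sets, and a guarantee for node classification (Corollaries 1 and 2).

Two remarks delimit the result. (i) It concerns what spike representations can express, and makes no claim about a particular training procedure. (ii) To our knowledge, no loss bound independent of $k$ was known even with $O(k)$ bits.

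## 2 Related Work

**Graph contrastive learning.** HaoChen et al. (2021) showed that minimizers of the spectral contrastive loss recover the first $k$ eigenfunctions of the augmentation graph, and derived linear-probe guarantees. This spectral embedding is our full-precision benchmark. As in their population analysis, we leave the encoder unrestricted.

**Spiking and binarized graph representations.** Spiking graph networks include those of Zhu et al. (2022) and Li et al. (2024). Spectral hashing (Weiss et al., 2008) obtains bits by thresholding eigenfunctions. Agarwal et al. (2026) and Abidalrekab and Hammerstrom (2026) give recent experimental evidence for binary and sparse binary node codes.

**Rounding Laplacian eigenspaces.** The closest result we know is the step-function lemma of Kwok et al. (2013, Lemma 3.1). It approximates *one* function $f$, with squared error $O(\mathcal E(f)/\lambda_k)$, by $O(k)$ threshold sets that depend on $f$. Applying it to each eigenfunction gives $O(k^2)$ bits and loses a factor $O(k)$. We use $k$ sets for all functions at once and lose a constant.

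Sinop (2016) rounds an eigenspace to a partition when a nearby partition is promised. Pesenson (2019) proves Poincaré inequalities for a given cover in terms of the eigenvalues of its parts. Higher-order Cheeger inequalities (Lee et al., 2014; Li, 2026) and expander partitions (Oveis Gharan and Trevisan, 2014) produce disjoint sets and lose factors that grow with $k$.

**Techniques.** We use Kashin's representation and the theorem of Marcus et al. (2015) as black boxes. Several other ideas are borrowed:

- The majorant in Lemma 1 is the iteration of Rubio de Francia (1984).
- The penalized minimization in Lemma 1 is in the spirit of sublinear expanders (Komlós and Szemerédi, 1996).
- Inequality (5), its integrated form, and the device of counting a poorly connected set twice appear in Li (2026), who attributes (5) to Lau's treatment of cores.
- Lemma 2 is modelled on the eigenvalue count of Arora et al. (2010). Their bound depends on the number of nodes, and ours must not.

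## 3 Preliminaries

**Problem formulation.** A graph consists of a set $V$ of $N$ nodes, masses $\mu_v>0$, and symmetric weights $w_{uv}\ge0$ for $u\ne v$. For a scalar or vector-valued function $f$ on $V$, put
$$\|f\|^2=\sum_v\mu_v|f(v)|^2,\qquad \mathcal E(f)=\sum_{\{u,v\}}w_{uv}|f(u)-f(v)|^2 .$$
The Laplacian $L$ is the self-adjoint operator with $\langle f,Lf\rangle=\mathcal E(f)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$. Taking degrees as masses gives the normalized Laplacian, and unit masses give the combinatorial one.

Fix $1\le k<N$ with $\lambda_{k+1}>0$. The *loss* $\Lambda(Z)$ of a representation $Z\in\mathbb R^{N\times k}$ is the least $\Lambda\in[0,\infty]$ such that
$$\min_{c\in\mathbb R^k}\|f-Zc\|^2\le \Lambda\,\frac{\mathcal E(f)}{\lambda_{k+1}}\qquad\text{for every }f:V\to\mathbb R. \tag{1}$$
The first $k$ eigenfunctions have loss $1$. Every $Z$ has loss at least $1$, because some nonzero combination of the first $k+1$ eigenfunctions is orthogonal to its columns.

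**Spike codes.** A *code* is a matrix $Z\in\{0,1\}^{N\times k}$. Its rows are *words*, and the ones in a word are *spikes*. An integrate-and-fire neuron with threshold $1$ and initial potential $0$ reproduces any $0/1$ input sequence. Hence codes are exactly the possible outputs of SpikeGCL's spiking layer when its input currents are unrestricted.

**Notation.** Write $\partial S=w(S,V\setminus S)$, and let $\phi(S)=\partial S/\mu(S)$ be the conductance. The symbols $\|\cdot\|_S$ and $\mathcal E_S$ refer to the subgraph induced on $S$, with unchanged masses. The relation $\lesssim$ hides only absolute constants, and logarithms are natural.

## 4 Spectral Spike Codes

This section outlines the construction. Appendix A contains the proofs.

### 4.1 Grouping nodes

We first normalize the graph so that $\lambda_{k+1}=1/2$. A *cell* is a set of small conductance that is well connected inside. One bit describes it adequately. We take a maximal family of $a$ disjoint cells, which leaves $b=k-a$ bits.

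From the remaining nodes we extract disjoint *blocks* until no set of very small conductance is left. Each block receives a size $n$, which measures its share of the low spectrum. These sizes sum to $O(b)$. Since a block is not a cell, it splits into two sets of small conductance, so there are at most $b/2$ blocks (Lemma 1).

### 4.2 Binarizing the blocks

A block of size $n$ has only $O(n\lambda^{1/4})$ eigenvalues in $(0,\lambda]$ (Lemma 2). Very smooth eigenfunctions need high precision, but there are few of them. Quantizing each dyadic band of eigenvalues at its own precision costs only a small multiple of $n$ bits (Lemma 3).

### 4.3 Overall framework

A minimax argument now assigns every node a random word taken from a cell or a block (Lemma 4). It remains to remove the randomness. For the blocks we have spare bits (Lemma 5).

For the cells we may have none, and copying the word of one cell can fail. In a star with $k$ very heavy leaves, giving the center the word of one leaf loses a factor close to $k$. We instead represent such a node by a signed average of several cells. We then choose a new $0/1$ basis in which that average is also $0/1$-valued (Lemmas 6 and 7).

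## 5 Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every graph, every $1\le k<N$ with $\lambda_{k+1}>0$, and every $\gamma\in(0,1]$, there is a code $Z\in\{0,1\}^{N\times k}$ with*
$$\Lambda(Z)\le C\gamma^{-3}$$
*and at most $C\gamma^{-3}k^\gamma$ spikes per node. In particular, some $k$-bit code has loss at most $C$.*

For fixed $\gamma$, listing the spikes stores each node in $O(k^\gamma\log 2k)$ bits.

**Theorem 2.** *For all integers $1\le s\le k$, there is a connected unweighted regular graph on which every $k$-bit code with at most $s$ spikes per node satisfies*
$$\Lambda(Z)\ge\frac{\log(k+1)}{4\log(17s)} .$$

Together, the theorems show that with $s(k)$ spikes per node the optimal worst-case loss stays bounded as $k\to\infty$ if and only if $s(k)=k^{\Omega(1)}$.

**Corollary 1 (Courant–Fischer with sets).** *For every graph and $1\le k<N$,*
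$$\frac{\lambda_{k+1}}{C}\le\max_{S_1,\dots,S_k\subseteq V}\ \min\Big\{\frac{\mathcal E(f)}{\|f\|^2}: f\ne0,\ \langle f,\mathbf 1_{S_i}\rangle=0\text{ for all }i\Big\}\le\lambda_{k+1}.$$

*Proof.* The upper bound is the Courant–Fischer theorem. The lower bound is trivial if $\lambda_{k+1}=0$. Otherwise take the supports of the columns of $Z$ and apply (1). ∎

**Corollary 2 (Node classification).** *Let the masses be the degrees, and let $Z$ be the code of Theorem 1. Take any labelling, with any number of classes, in which a fraction $\alpha$ of the edge weight joins different classes. Then some linear classifier on $Z$ errs on at most a fraction $2C\gamma^{-3}\alpha/\lambda_{k+1}$ of the mass.*

*Proof.* The energies of the class indicators sum to $\alpha\mu(V)$. Apply (1) to each indicator and predict the class with the largest fitted value. The squared errors at a misclassified node sum to at least $1/2$. ∎

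## 6 Conclusion

Under worst-case linear evaluation, one bit is worth one real coordinate on every graph, up to an absolute factor in the error. This remains true at firing rate $O(k^{\gamma-1})$ for every fixed $\gamma>0$, and it fails with $k^{o(1)}$ spikes per node.

## References

- M. Abidalrekab, D. Hammerstrom. Columnar-Embedder: a biologically inspired cortical architecture for binary sparse distributed graph representations. arXiv:2608.20408, 2026.
- S. Agarwal et al. Extremely fast and compact binary graph representations via randomized operator sketching. arXiv:2609.32641, 2026.
- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
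- J. Komlós, E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.* 5, 1996.
- T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. STOC, 2013. arXiv:1301.5584.
- J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.
- J. Li, H. Zhang, R. Wu, Z. Zhu, B. Wang, C. Meng, Z. Zheng, L. Chen. A graph is worth 1-bit spikes: when graph contrastive learning meets spiking neural networks. ICLR, 2024. arXiv:2305.19306.
- Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
- Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182, 2015.
- S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA, 2014.
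- I. Z. Pesenson. Weighted sampling and weighted interpolation on combinatorial graphs. arXiv:1905.02603, 2019.
- J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 1984.
- A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. SODA, 2016.
- Y. Weiss, A. Torralba, R. Fergus. Spectral hashing. NIPS, 2008.
- Z. Zhu et al. Spiking graph convolutional networks. IJCAI, 2022.

## Appendix A. Theory and Proof

### A.1 Normalization and tools

The operator $K=(I+L/\lambda_{k+1})^{-1}$ is self-adjoint, has nonnegative entries, and fixes constants. So $I-K$ is the Laplacian of the graph with the same masses and with weights $\mu_uK(u,v)$. It satisfies $I-K\preceq L/\lambda_{k+1}$, and its $(k+1)$-th eigenvalue is $1/2$. It suffices to prove Theorem 1 for this graph. We therefore assume
$$\sum_v w_{uv}\le\mu_u\ \text{ for all }u,\qquad \lambda_{k+1}=\tfrac12,\qquad K=I-L .$$
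Fix $\delta=2^{-12}$ and $\eta=c_1\gamma^3$, where $c_1\le2^{-10}$ is a sufficiently small absolute constant. The constants in the lemmas do not depend on $c_1$.

We use three known facts.

**Fact 1 (Cheeger).** Suppose that degrees are at most masses. Then $\sum_{\{u,v\}} w_{uv}|f(u)^2-f(v)^2|\le\sqrt{2\mathcal E(f)}\,\|f\|$. If all nonempty subsets of the support of $f$ have conductance at least $h$, then $\mathcal E(f)\ge h^2\|f\|^2/2$. If all nonempty sets with at most half the mass have conductance at least $h$, then $\lambda_2\ge h^2/2$.

**Fact 2 (Kashin, 1977; see Lyubarskii and Vershynin, 2010).** For every $d$ there are $u_1,\dots,u_{2d}\in\mathbb R^d$ with $\sum u_iu_i^\top=I$ such that every $x\in\mathbb R^d$ can be written as $\sum a_iu_i$ with $\max|a_i|\lesssim|x|/\sqrt d$.

**Fact 3 (Marcus et al., 2015, Theorem 1.4).** Let $y_i$ be independent, finitely supported random vectors with $\sum\mathbb E\,y_iy_i^\top\preceq I$ and $\mathbb E|y_i|^2\le\epsilon$. Then some outcome satisfies $\sum y_iy_i^\top\preceq(1+\sqrt\epsilon)^2I$. (The published statement assumes equality to $I$. Appending short deterministic vectors gives this form.)

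A *random code* with $m$ bits on $X\subseteq V$ consists of random words $z_v\in\{0,1\}^m$, $v\in X$, and a linear map $\ell:\mathbb R^V\to\mathbb R^m$. Its *error* is the quadratic form
$$\operatorname{Err}(f)=\sum_{v\in X}\mu_v\,\mathbb E\big(f(v)-z_v\cdot\ell(f)\big)^2 .$$
We identify a vector-valued function $B$ with the operator $x\mapsto\langle B(\cdot),x\rangle$. Its adjoint is $B^*f=\sum_v\mu_vf(v)B(v)$.

### A.2 Cells and blocks

Put $C_0=16e^2/\delta^2$. Consider a graph with degrees at most masses and total mass $n\in[1/2,C_0k]$. Call it *tame* if it has the following two properties.

- **(T1)** There is a vector-valued $B$, with $|B(v)|\le1$ for all $v$ and $\|B\|_{\rm op}\le1$, such that $\|f\|^2\le72\,\mathcal E(f)+2|B^*f|^2$ for all $f$.
- **(T2)** For $1/4\le m\le n/2$, every nonempty set of mass at most $m$ has conductance at least
$$h(m)=c_0\Big(\frac1m+\frac{\log(n/m)}{\log 2k}\Big).$$

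Here $c_0>0$ is a sufficiently small absolute constant. In particular, $h(m)\le1$.

**Lemma 1.** *There is a family of disjoint sets, consisting of $a\le k$ cells and at most $b/2$ blocks, where $b=k-a$, such that:*

1. *On each cell $A$, every $f$ satisfies $\|f-\bar f_A\|_A^2\le\mathcal E_A(f)/\eta$, where $\bar f_A$ is the $\mu$-mean on $A$.*
2. *The subgraph induced on each block $S$ becomes tame when its masses and weights are multiplied by a suitable common factor. The resulting total masses satisfy $\sum_S n_S\le C_0b$.*
3. *Every nonempty set disjoint from all cells and blocks has conductance greater than $\delta$.*

*Proof.* Disjointly supported functions satisfy $\mathcal E(\sum f_i)\le2\sum\mathcal E(f_i)$, since each edge meets at most two supports. As $\lambda_{k+1}=1/2$, we obtain a counting principle:

$(*)$ If subspaces have pairwise disjoint supports, and their nonzero elements satisfy $\mathcal E(f)<\|f\|^2/4$, then their dimensions sum to at most $k$.

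*Step 1: cells.* Take a maximal disjoint family of nonempty sets that satisfy item 1 and have conductance at most $1/16$. These are the cells, and $a\le k$ by $(*)$. Let $U$ be the complement of their union.

By $(*)$, the form $\mathcal E$ restricted to functions supported on $U$ has at most $b$ eigenvalues below $1/4$. Let the coordinates of $B$ be corresponding orthonormal eigenfunctions. Then $\|B\|^2\le b$, $\|B\|_{\rm op}\le1$, and
$$\|f\|^2\le4\mathcal E(f)+|B^*f|^2\qquad\text{for $f$ supported on }U. \tag{2}$$
If $b=0$, then (2) gives item 3 with no blocks. Assume $b\ge1$.

*Step 2: a slowly varying majorant.* Define
$$\sigma=\sum_{j\ge0}(1+\delta)^{-j}K^j\Big(|B|+\sqrt{b/\mu(V)}\Big).$$
Since $K$ is a contraction with nonnegative entries,
$$\sigma>|B|,\qquad K\sigma\le(1+\delta)\sigma,\qquad\|\sigma\|^2\le16b/\delta^2. \tag{3}$$

Suppose that a nonempty $S_0\subseteq U$, disjoint from the blocks found so far, has $\phi(S_0)\le\delta$. We will find a new block inside $S_0$. Repeating this until no such set remains gives item 3.

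By (3), $\sum_vw_{uv}(\sigma(v)/\sigma(u)-1)\le\delta\mu_u$. Sum over $u\in S_0$. The terms with $v\notin S_0$ total at least $-\delta\mu(S_0)$. Pairing the other terms and using $e^x+e^{-x}-2\ge x^2$ gives $\mathcal E_{S_0}(\log\sigma)\le2\delta\mu(S_0)$. The edges inside $S_0$ weigh at most $\mu(S_0)/2$, so Cauchy–Schwarz gives
$$\sum_{\{u,v\}\subseteq S_0}w_{uv}|\log\sigma(u)-\log\sigma(v)|\le\sqrt\delta\,\mu(S_0).$$
Partition $S_0$ by the value of $\log\sigma$, using a uniformly shifted grid of unit intervals. The expected sum of the boundaries of the parts is at most $(\delta+2\sqrt\delta)\mu(S_0)$. Hence there are a nonempty $S_1\subseteq S_0$ and a number $\tau>0$ with $\phi(S_1)\le3\sqrt\delta$ and $\tau/e\le\sigma\le\tau$ on $S_1$.

*Step 3: the block.* Put $\nu=\tau^2\mu$. Every $T\subseteq S_1$ satisfies $\nu(T)\le e^2\|\sigma\|_T^2\le C_0k$. The function
$$\psi(x)=\frac12\Big(\frac1{1+x}+1-\frac{\log(1+x)}{\log(1+C_0k)}\Big)$$
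is decreasing on $[0,C_0k]$, with values in $[0,1]$. Let the block $S$ minimize $\phi(S)-\delta\psi(\nu(S))$ among nonempty subsets of $S_1$, and put $n=n_S=\nu(S)$. Then $\phi(S)\le3\sqrt\delta+\delta\le1/16$. Also $n_S\le e^2\|\sigma\|_S^2$, so (3) gives $\sum_Sn_S\le C_0b$.

Let $\emptyset\ne T\subsetneq S$ and $T'=S\setminus T$. Minimality gives $\phi(T)\ge\phi(S)+\delta(\psi(\nu(T))-\psi(n))$ and $\phi(T')\ge\phi(S)$. Since $\partial T+\partial T'=\partial S+2w(T,T')$, it follows that
$$2w(T,T')\ge\delta\big(\psi(\nu(T))-\psi(n)\big)\mu(T), \tag{4}$$
$$w(T,V\setminus S)\le\mu(T)/16+w(T,T'). \tag{5}$$
Inequality (5) also holds for $T=S$.

*Step 4: tameness.* Let $f$ be supported on $S$. Integrate (5) over the superlevel sets of $f^2$ and use Fact 1. This gives
$$\mathcal E(f)\le\mathcal E_S(f)+\tfrac1{16}\|f\|^2+\sqrt{2\mathcal E_S(f)}\,\|f\|\le9\,\mathcal E_S(f)+\tfrac18\|f\|^2 .$$
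By (2), $\|f\|^2\le72\,\mathcal E_S(f)+2|B^*f|^2$. Multiply the masses and weights on $S$ by $\tau^2$, and replace $B$ by the restriction of $B/\tau$. This proves (T1). Taking $f=1$ in (T1) gives $n\le2n^2$, so $n\ge1/2$.

For $1/4\le m\le n/2$ we have $1+m\le5m$ and $\frac{1+n}{1+m}\ge\max\{\frac65,\frac n{5m}\}$. Hence $\psi(m)-\psi(n)\gtrsim\frac1m+\frac{\log(n/m)}{\log2k}$, and (4) gives (T2).

*Step 5: the number of blocks.* By maximality of the cells, $S$ fails item 1. Fact 1 then gives a split $S=T\sqcup T'$ into nonempty sets with $w(T,T')\le\sqrt{2\eta}\min\{\mu(T),\mu(T')\}$. By (5), both parts have conductance at most $1/16+2\sqrt{2\eta}<1/4$ in the whole graph. Apply $(*)$ to the indicators of the cells and of both parts of every block. There are at most $(k-a)/2$ blocks. ∎

### A.3 Counting eigenvalues in a block

**Lemma 2.** *Let $d(\lambda)$ be the number of eigenvalues in $(0,\lambda]$ of a tame graph of mass $n$. The graph is connected, its positive eigenvalues are at least $2c_0^2/n^2$, and*
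$$d(\lambda)\lesssim n\lambda^{1/4}\quad(0<\lambda\le\eta),\qquad d(\eta)\lesssim k^{2\gamma}.$$

*Proof.* The first two assertions follow from Fact 1 and (T2) with $m=n/2$.

Fix $\lambda\le\eta$ with $d=d(\lambda)\ge1$. Let the coordinates of $G$ be orthonormal eigenfunctions for the eigenvalues in $(0,\lambda]$. Summing (T1) over them gives $d\le d/2+2n$, so $d\le4n$.

Put $C_1=4096$. We claim that if $1/4\le m\le n/2$, $h=h(m)$ and $\lambda\le h^2/C_1$, then
$$m\le(C_1n/d)^{1+C_1\lambda/h^2}. \tag{6}$$
To prove this, we find a low-frequency function with a substantial tail, and then bound such tails by expansion.

*Step 1: a substantial tail.* Put $t=\frac12\sqrt{d/n}$, $p=\lfloor1/(576\lambda)\rfloor$ and $D=512n/d$. Note that $1/(p-1)\le1152\lambda$. Write $\hat x=x/|x|$, with $\hat0=0$, and define
$$Y(v)=(|G(v)|-t)_+\,\hat G(v)^{\otimes p}.$$
The map $x\mapsto(|x|-t)_+\hat x^{\otimes p}$ is $\sqrt p$-Lipschitz. Indeed, if $\kappa=\langle\hat x,\hat y\rangle$, the squared distance between the images of $x$ and $y$ is at most $(|x|-|y|)^2+2|x||y|(1-\kappa^p)$, and $1-\kappa^p\le p(1-\kappa)$.

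Thus $\mathcal E(Y)\le p\lambda d\le d/576$. Also $\|Y\|\ge\sqrt d-t\sqrt n=\sqrt d/2$. Applying (T1) to each coordinate of $Y$ gives
$$\frac d{16}\le\sum_{u,v}\mu_u\mu_v\langle B(u),B(v)\rangle\langle Y(u),Y(v)\rangle .$$
We have $\sum\mu_u\mu_v\langle B(u),B(v)\rangle^2=\operatorname{tr}(B^*B)^2\le\operatorname{tr}B^*B\le n$. By Cauchy–Schwarz,
$$\sum_{u,v}\mu_u\mu_v\langle Y(u),Y(v)\rangle^2\ge\frac{d^2}{256n}=\frac{2d}D. \tag{7}$$

Let $\kappa_{uv}=\langle\hat G(u),\hat G(v)\rangle$, and define $\epsilon>0$ by $\epsilon^{2p-2}=1/D$. Then
$$\langle Y(u),Y(v)\rangle^2\le\langle G(u),G(v)\rangle^2\kappa_{uv}^{2p-2},\qquad\sum_{u,v}\mu_u\mu_v\langle G(u),G(v)\rangle^2=d .$$
So the pairs with $|\kappa_{uv}|\le\epsilon$ contribute at most $d/D$ to (7).

For $G(u)\ne0$, let $f_u=\langle\hat G(u),G(\cdot)\rangle$, a function of norm one. Every other contributing pair has $|G(v)|>t$, and hence $|f_u(v)|>\epsilon t$. Therefore
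$$\sum_u\mu_u|G(u)|^2\,\|f_u\|^2_{\{|f_u|>\epsilon t\}}\ge d/D .$$
Since $\|G\|^2=d$, some unit function $f$ in the span of the coordinates of $G$ satisfies
$$\|f\|^2_{\{|f|>\epsilon t\}}\ge1/D. \tag{8}$$

*Step 2: bounding the tail.* Put $s=2h^{-2}\log(8D)$ and $\theta=e^{s\lambda}/\sqrt m$. For $0\le r\le s$, let
$$g_r=e^{-rL}|e^{sL}f|,\qquad y_r=(g_r-\theta)_+ .$$
Since $\|g_r\|\le e^{s\lambda}$, the support of $y_r$ has mass at most $m$. By (T2) and Fact 1,
$$\frac{\mathrm d}{\mathrm dr}\|y_r\|^2=-2\langle y_r,Lg_r\rangle\le-2\mathcal E(y_r)\le-h^2\|y_r\|^2 .$$
The heat semigroup preserves positivity, so $|f|\le g_s$. Hence
$$\|(|f|-\theta)_+\|^2\le e^{2s\lambda-sh^2}\le e^{-sh^2/2}=\frac1{8D}.$$
This implies $\|f\|^2_{\{|f|>2\theta\}}\le1/(2D)$. Comparison with (8) forces $\epsilon t<2\theta$, that is,
$$m<\frac{16n}d\,(8D)^{4\lambda/h^2}D^{1/(p-1)} .$$
Since $8D=C_1n/d$ and $h\le1$, this proves (6).

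*Step 3: choosing $m$.* First take $m=c_0/(64\sqrt\lambda)$. It is at least $1/4$ when $c_1$ is small, and at most $n/2$ because $\lambda\ge2c_0^2/n^2$. Also $h(m)^2\ge C_1\lambda$. So (6) gives $m\le(C_1n/d)^2$, which means $d\lesssim n\lambda^{1/4}$.

Next take $\lambda=\eta$ and $m=n/(2(2k)^\gamma)$. If $m<1/4$, then $d\le4n\lesssim k^\gamma$. Otherwise $h(m)\ge c_0\gamma$, so $C_1\eta/h^2\le\gamma$ when $c_1$ is small. Now (6) gives $m\le(C_1n/d)(C_1C_0k)^\gamma$, and $d\lesssim k^{2\gamma}$. ∎

### A.4 A random code on a block

**Lemma 3.** *A tame graph of mass $n$ has a random code with $1+m$ bits and $\operatorname{Err}\lesssim\mathcal E/\eta$, where*
$$m\lesssim\min\{n\eta^{3/32},\ k^{2\gamma}\log2k\}.$$

*Proof.* Let $\Pi$ be the spectral projection of the graph's Laplacian $L$ onto $[0,1/144]$. By (T1), $\|f\|\le2|B^*f|$ on the range of $\Pi$. Hence there is a linear map $J$ on that range with $\Pi BJ=I$ and $\|J\|_{\rm op}\le2$.

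For $j\ge0$, put $\omega_j=2^{-j}\eta$. Let $W_j$ be the spectral subspace for $(\omega_j/2,\omega_j]$, of dimension $d_j$, and ignore those $j$ with $d_j=0$. For $f\in W_j$, define
$$T_jf=e^{-L/\omega_j}BJe^{L/\omega_j}f .$$
Then $\Pi T_jf=f$. The heat semigroup contracts the maximum norm, and $|B(v)|\le1$. Together with $\|B\|_{\rm op}\le1$, these facts give
$$\max_v|T_jf(v)|\le2e\|f\|,\qquad\|T_jf-f\|\le2e\cdot e^{-1/(144\omega_j)}\|f\|\lesssim\omega_j\|f\|. \tag{9}$$

Thus $T_jf(v)=\langle x_j(v),f\rangle$ for some $x_j(v)\in W_j$ of norm at most $2e$. Apply Fact 2 in $W_j$ to write $x_j(v)=\sum_{i\le2d_j}a_{ji}(v)u_{ji}$. All the coefficients lie in one interval of length $O(d_j^{-1/2})$.

Cover this interval by a uniform grid with $2^{q_j}$ points and spacing at most $\sqrt{\omega_j/n}$, where
$$q_j\lesssim\log\Big(2+\frac n{d_j\omega_j}\Big).$$
Round each coefficient to an adjacent grid point $\tilde a_{ji}(v)$, independently and without bias. The word $z_v$ consists of a constant $1$ and the binary expansions of all grid indices.

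Decompose an arbitrary $f$ as $\bar f+\sum_jf_j+f_{\rm high}$. Here $\bar f$ is the mean, $f_j\in W_j$, and $f_{\rm high}$ has spectrum above $\eta$. The estimate
$$\bar f+\sum_{j,i}\tilde a_{ji}(v)\langle u_{ji},f_j\rangle$$
has the form $z_v\cdot\ell(f)$, since the constant bit absorbs the grid offsets. Its expectation is $\bar f+\sum_jT_jf_j(v)$.

We have $\sum_j\omega_j\|f_j\|^2\le2\mathcal E(f)$. By (9) and Cauchy–Schwarz, the bias has norm at most
$$\|f_{\rm high}\|+O\Big(\sum_j\omega_j\|f_j\|\Big)\lesssim\sqrt{\mathcal E(f)/\eta}.$$
The variances, summed against $\mu$, total at most $n\sum_j(\omega_j/n)\|f_j\|^2\le2\mathcal E(f)$. This proves the error bound.

Finally, $m=\sum_j2d_jq_j$. Using $\log(2+x)\lesssim x^{1/8}$ for $x\gtrsim1$, and Lemma 2,
$$m\lesssim\sum_jd_j^{7/8}(n/\omega_j)^{1/8}\lesssim n\sum_j\omega_j^{3/32}\lesssim n\eta^{3/32}.$$
Also $\omega_j\gtrsim n^{-2}$ and $n\lesssim k$, so $q_j\lesssim\log2k$. Hence $m\lesssim d(\eta)\log2k\lesssim k^{2\gamma}\log 2k$. ∎

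### A.5 Extension to all nodes

Let $X_1$ be the union of the cells and $X_2$ the union of the blocks.

**Lemma 4.** *There is a partition $V=V_1\sqcup V_2$, with $V_i$ empty if $X_i$ is, that has the following property. If a random code on $X_i$ has $\operatorname{Err}\le\theta\mathcal E$ with $\theta\ge1$, then some random code on $V_i$, using only its words, has $\operatorname{Err}\lesssim\theta\mathcal E$.*

*Proof.* Let $X=X_1\cup X_2$, and let $H$ be $L$ plus multiplication by $\mathbf 1_X$. For $f_0=f\mathbf 1_{V\setminus X}$, item 3 of Lemma 1 and Fact 1 give
$$\tfrac12\delta^2\|f_0\|^2\le\mathcal E(f_0)\le2\mathcal E(f)+4\|f\|_X^2 .$$
Thus $\|f\|^2\lesssim\langle f,Hf\rangle$. The operator $H$ is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ has nonnegative entries. The functions $h_i=H^{-1}\mathbf 1_{X_i}$ are therefore nonnegative. They sum to $1$, because $H\mathbf 1=\mathbf 1_X$. Put $V_1=\{h_1\ge1/2\}$ and $V_2=V\setminus V_1$.

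For $h=h_i$ and any function $r$, expanding edge by edge gives the ground-state identity
$$\langle hr,H(hr)\rangle=\sum_{\{u,v\}}w_{uv}h(u)h(v)(r(u)-r(v))^2+\langle hr^2,Hh\rangle .$$
Since $0\le h\le1$, and $h\ge1/2$ on $V_i$, we obtain
$$\|r\|_{V_i}^2\lesssim\mathcal E(r)+\|r\|_{X_i}^2. \tag{10}$$

Let $\mathcal C$ be the finite set of words of the given code, and keep its map $\ell$. For any list of functions $F=(f_1,\dots,f_q)$, let $r(v)$ be the Euclidean distance from $F(v)$ to the set
$$\{(z\cdot\ell(f_1),\dots,z\cdot\ell(f_q)):z\in\mathcal C\}.$$
Then $\mathcal E(r)\le\mathcal E(F)$ and $\|r\|_{X_i}^2\le\theta\mathcal E(F)$. By (10), assigning each node of $V_i$ a nearest word gives $\sum_j\operatorname{Err}(f_j)\le C_2\theta\sum_j\mathcal E(f_j)$, with $C_2$ absolute.

Let $p$ range over the assignments of a probability distribution on $\mathcal C$ to each node of $V_i$. Let $\Sigma$ range over the positive semidefinite matrices of trace one. The payoff $\operatorname{tr}[\Sigma(\operatorname{Err}_p-C_2\theta\mathcal E)]$ is affine in each argument. Writing $\Sigma=\sum_j f_jf_j^\top$, we have shown that its minimum over $p$ is nonpositive for every $\Sigma$. By the minimax theorem, a single $p$ makes it nonpositive for all $\Sigma$. ∎

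### A.6 Removing the randomness

**Lemma 5.** *A random code with $m$ bits can be replaced by a deterministic code with at most $5m/4$ bits and at most $18$ times the error. Each new word is an old word padded with zeros, or has one spike.*

*Proof.* Put $\xi_v=\sqrt{\mu_v}(z_v-\mathbb Ez_v)$ and $M=\sum_v\mathbb E\,\xi_v\xi_v^\top$. Then
$$\operatorname{Err}(f)=\sum_v\mu_v\big(f(v)-\mathbb Ez_v\cdot\ell(f)\big)^2+\ell(f)^\top M\ell(f).$$
Let $y_v=M^{-1/2}\xi_v$, with the inverse taken on the range of $M$. Since $\sum_v\mathbb E|y_v|^2\le m$, at most $m/4$ nodes have $\mathbb E|y_v|^2>4$. Give each of them a private new bit, with coefficient $f(v)$, and no other spike. These nodes have no error.

Sample the other words independently. By Fact 3, some outcome satisfies $\sum\xi_v\xi_v^\top\preceq9M$ over these nodes. Its error is at most twice the first term above plus $18$ times the second. ∎

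The next lemma supplies the signed averages of Section 4.3.

**Lemma 6.** *Let $q$ be a positive probability vector on a set $I$ with $|I|\le k$. There are $\alpha\in\mathbb R^I$ and a basis of $\mathbb R^I$ consisting of $0/1$ vectors such that:*

1. *$\sum\alpha_i=1$ and $\sum\alpha_i^2/q_i\lesssim1$.*
2. *$\alpha\cdot g=1$ for one basis vector $g$, and $\alpha\cdot g=0$ for all the others.*
3. *Each $i$ lies in the support of $O(\log^32k)$ basis vectors.*

*Proof.* A *gadget* consists of a set $J\subseteq I$, a vector $\alpha\in\mathbb R^J$ with sum one, and a $0/1$ basis of $\alpha^\perp\subset\mathbb R^J$. Its *capacity* is $(\sum\alpha_i^2/q_i)^{-1}$, which is at most $1$ by Cauchy–Schwarz. A singleton $\{i\}$ is a gadget of capacity $q_i$.

Any $r+2$ disjoint gadgets $(J_l,\alpha^l)$, $0\le l\le r+1$, can be merged. On their union, set
$$\alpha=\frac{\alpha^1+\dots+\alpha^{r+1}-\alpha^0}{r}.$$
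Keep the old basis vectors and add $\mathbf 1_{J_0\cup J_l}$ for $1\le l\le r+1$. All these vectors are orthogonal to $\alpha$, and there are $\sum|J_l|-1$ of them. They are independent, because the map $g\mapsto(\alpha^l\cdot g)_l$ kills the old vectors and sends the new ones to the independent vectors $e_0+e_l$. If the old capacities are at least $x$, the new capacity is at least $r^2x/(r+2)$.

Start with the singletons that have $q_i\ge1/(2k)$. Their total capacity is at least $1/2$. Say that a gadget has *level* $j$ if its capacity lies in $(2^{-j},2^{1-j}]$. All levels are $O(\log2k)$.

Process the levels from the largest down to $3$. At level $j$, put $r=j^2$ and divide the capacity range into $r$ equal subintervals. While some subinterval contains $r+2$ gadgets, merge $r+2$ of them. The result has a smaller level, since $r^2/(r+2)\ge2$.

Capacities in one subinterval differ by a factor of at most $1+1/r$. So a merge retains at least a fraction
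$$\frac{r^3}{(r+2)^2(r+1)}\ge1-\frac5{j^2}$$
of the capacity involved. The final total capacity is therefore at least $c=\frac12\prod_{j\ge3}(1-5/j^2)>0$.

At the end, level $j\ge3$ holds at most $j^2(j^2+1)$ gadgets. Hence the levels beyond some absolute constant hold total capacity less than $c$, and some gadget $(J,\alpha)$ has capacity $\gtrsim1$. Extend $\alpha$ by zero. Complete the basis with $\mathbf 1_J$ and the unit vectors outside $J$. Items 1 and 2 follow. Each index takes part in at most one merge at level $j$, which adds $j^2+1$ vectors. Summing over the levels gives item 3. ∎

**Lemma 7.** *Consider a random code with $a\le k$ bits in which every word has exactly one spike. It can be replaced by a deterministic code with $a$ bits, $O(\log^32k)$ spikes per node, and at most a constant times the error.*

*Proof.* Form a bipartite graph between nodes and bits. It has an edge $e=(v,i)$ whenever $z_v$ has its spike at $i$ with probability $p_e>0$. For $g\in\mathbb R^a$, let
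$$Q(f,g)=\sum_{e=(v,i)}\mu_vp_e(f(v)-g_i)^2 ,$$
so that $\operatorname{Err}(f)=Q(f,\ell(f))$.

We will find vectors $\alpha_v\in\mathbb R^a$ and a basis $g^1,\dots,g^a$ of $\mathbb R^a$ such that
$$\sum_v\mu_v(f(v)-\alpha_v\cdot g)^2\lesssim Q(f,g)\ \text{ for all }f,g,\qquad\alpha_v\cdot g^j\in\{0,1\}\ \text{ for all }v,j. \tag{11}$$
The new word of $v$ is then $(\alpha_v\cdot g^j)_j$. The new linear map lists the coordinates of $\ell(f)$ in this basis.

*Step 1: ownership of edges.* Regard $Q$ as a matrix, and invert it on its range. Put
$$x_e=\sqrt{\mu_vp_e}\,Q^{-1/2}(e_v-e_i),\qquad\rho_e=|x_e|^2\in(0,1].$$
We call $\rho_e$ the *leverage* of $e$. We have $\sum x_ex_e^\top\preceq I$. Moreover, a bound $\sum c_ex_ex_e^\top\preceq\theta I$ implies $\sum c_e\mu_vp_e(f(v)-g_i)^2\le\theta Q(f,g)$.

The total leverage of a set of edges is at most the rank of its vectors, and hence at most its number of endpoints. By max-flow min-cut, each $\rho_e$ can be split between its two endpoints so that no endpoint receives more than $1$ in total. Let each edge be *owned* by an endpoint that receives at least half of its leverage. Every endpoint then owns leverage at most $2$.

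For each node $v$, list its edges that are owned by bits, in nonincreasing order of $q_e=p_e/\rho_e$. Cut the list into consecutive *bundles*, closing a bundle as soon as its leverage reaches $12$. Closed bundles have leverage in $[12,13)$, and only the last bundle may be unclosed.

The *head* of $v$ consists of the edges owned by $v$ and its first bundle, if there is one. It has leverage at most $15$. Let $\pi_v$ be the sum of $p_e$ over the head. Call $v$ *light* if $\pi_v\ge1/2$, and *heavy* otherwise.

*Step 2: light nodes.* Each light node independently draws an edge $e$ from its head with probability $p_e/\pi_v$. The vectors $x_e\sqrt{\pi_v/p_e}$ satisfy Fact 3 with $\epsilon=15$. So there is a choice of edges $(v,i(v))$ with
$$\sum_{v\text{ light}}\mu_v\pi_v(f(v)-g_{i(v)})^2\le24\,Q(f,g).$$
Let $\alpha_v$ be the unit vector at $i(v)$.

*Step 3: private bits for heavy nodes.* From each closed bundle of each heavy node, draw $12$ edges independently, with probabilities proportional to leverage. The expected number of draws of $e$ is at most $\rho_e$. To a draw of $e=(v,i)$ associate the vector $y=\frac12(x_e/\sqrt{\rho_e})\oplus\frac12e_i$. Then $|y|^2=1/2$. Since each bit owns leverage at most $2$,
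$$\sum\mathbb E\,yy^\top\preceq\tfrac12(I\oplus2I)\preceq I .$$
By Fact 3, some outcome has $\sum yy^\top\preceq3I$. In this outcome $\sum x_ex_e^\top/\rho_e\preceq12I$, where the sum runs over the draws, and each bit is drawn at most $12$ times.

Every bundle concerned has exactly $12$ draws. By Hall's theorem, we can select one drawn edge from each so that the selected edges have distinct bits. They satisfy
$$\sum_{e=(v,i)\text{ selected}}\mu_vq_e(f(v)-g_i)^2\le12\,Q(f,g). \tag{12}$$

By the ordering, the value $q_e$ selected from a bundle is at least $1/13$ of the total probability of the next bundle. Every bundle except the first follows a closed one. A heavy node has probability more than $1/2$ outside its head, so its selected values $q_e$ sum to at least $1/26$.

*Step 4: the basis.* For a heavy node $v$, let $I_v$ be the set of its selected bits. These sets are pairwise disjoint. Apply Lemma 6 on $I_v$, with the selected values $q_e$ normalized to sum to one, and let $\alpha_v$ be the resulting vector. By item 1 of that lemma and Cauchy–Schwarz,
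$$(f(v)-\alpha_v\cdot g)^2=\Big(\sum_{i\in I_v}\alpha_{v,i}(f(v)-g_i)\Big)^2\lesssim\sum_{i\in I_v}q_{(v,i)}(f(v)-g_i)^2 .$$
Together with (12) and Step 2, this proves the inequality in (11).

Take the union of the bases that Lemma 6 gives on the sets $I_v$, extended by zero, and add the unit vectors of the remaining bits. In this basis the word of a heavy node is binary with one spike. The word of a light node is $(g^j_{i(v)})_j$, which is binary with $O(\log^32k)$ spikes. ∎

### A.7 Proof of Theorem 1

Take the cells and blocks of Lemma 1.

On $X_1$, give each cell one bit, with the mean of $f$ on that cell as its coefficient. The error is at most $\mathcal E/\eta$. Lemmas 4 and 7 turn this into a deterministic code on $V_1$ with $a$ bits, error $O(\mathcal E/\eta)$, and $O(\log^32k)$ spikes per node.

On $X_2$, apply Lemma 3 to each block, using separate bits for different blocks. The error bound is unaffected by the rescaling in Lemma 1. Since $\sum_S\mathcal E_S\le\mathcal E$, the total error is $O(\mathcal E/\eta)$. For small $c_1$, the number of bits is at most
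$$\frac b2+O\Big(\eta^{3/32}\sum_Sn_S\Big)\le\frac{3b}4 .$$
Lemmas 4 and 5 give a deterministic code on $V_2$ with at most $15b/16$ bits, error $O(\mathcal E/\eta)$, and $O(k^{2\gamma}\log2k)$ spikes per node.

Place the two codes in separate columns, and pad with zero columns to reach $a+b=k$. The error is $O(\gamma^{-3}\mathcal E)$. Since $\log2k\le(2k)^\gamma/\gamma$, each node has $O(\gamma^{-3}k^{3\gamma})$ spikes. Replacing $\gamma$ by $\gamma/3$ completes the proof. ∎

### A.8 Proof of Theorem 2

Put $\beta=\log(k+1)$ and $n=\lceil4s\beta\rceil\le6s\beta$. Take the hypercube $\{\pm1\}^n$, which has more than $k$ nodes. Use unit masses; scaling all masses equally does not change the loss. The eigenvalues are $2j$, with multiplicity $\binom nj$. Write $\lambda_{k+1}=2t$, where $1\le t\le n$.

Let $x$ be a uniformly random node and $z$ its word. There are at most $(k+1)^s$ possible words. The coordinates of $x$ are independent, so their mutual informations with $z$ satisfy
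$$\sum_iI(x_i;z)\le I(x;z)\le s\beta\le n/4 .$$
Pinsker's inequality gives $I(x_i;z)\ge\frac12\mathbb E\big(\mathbb E[x_i\mid z]^2\big)$. So $\mathbb E\big(\mathbb E[x_i\mid z]^2\big)\le1/2$ for some $i$.

Every function of $z$ therefore has squared distance at least $\|x_i\|^2/2$ from $x_i$. Since $\mathcal E(x_i)=2\|x_i\|^2$, it follows that $\Lambda(Z)\ge t/2$.

Finally, $k+1\le\sum_{j\le t}\binom nj\le(en/t)^t$. With $y=t/\beta$, this gives
$$1\le y\log(6es/y)\le y\log(17s)+1/e .$$
Hence $t\ge\beta/(2\log(17s))$, which proves the theorem. ∎

## Appendix B. Discussion

### B.1 Limitation

(i) Theorem 1 is an existence theorem. Its proof minimizes over node subsets and invokes Fact 3, and we give no efficient algorithm. Whether a graph encoder trained with surrogate gradients finds such codes remains open.

(ii) The comparison with real representations is between worst-case guarantees. A real embedding may be much more accurate on an individual signal. Node attributes enter only through the choice of graph, for example an augmentation graph.

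(iii) The constant $C$ is very large, and we have not optimized it.

(iv) With $k^\gamma$ spikes per node and $k$ large, the optimal worst-case loss lies between $\Omega(\gamma^{-1})$ and $O(\gamma^{-3})$. We do not determine the exponent.
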